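# Causes for Boolean Two-Way Regular Path Queries: A Decidable Dichotomy in the Presence of Exogenous Tuples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a tuple is an actual cause for a query answer is tractable for unions of conjunctive queries, and NP-complete for some recursive Datalog queries. We locate the boundary for Boolean, constant-free two-way regular path queries over binary relations, when the partition into endogenous and exogenous tuples is part of the input. For every such query, causality is in PTIME or is NP-complete in data, according to a decidable criterion. The tractable side contains queries whose recursion cannot be eliminated, and on that side a contingency set can also be computed. The proof connects causality with the algebra of constraint satisfaction, with disjoint paths in undirected graphs, and with group-labelled graphs.

## 1. Introduction

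A tuple is an *actual cause* for a query answer if deleting it destroys the answer, possibly after other, contingent tuples have been deleted. Only *endogenous* tuples may be deleted, and the *exogenous* ones form a fixed background. This notion is due to Meliou, Gatterbauer, Moore and Suciu [12], who showed that causes for conjunctive queries can be found in polynomial time.

Bertossi and Salimi [2] related causality to Datalog abduction, and obtained a recursive query for which the problem is NP-complete in data. This raises the question of which recursive queries have tractable causes.

For one-way regular path queries with given endpoints, the answer follows from work of Khalil and Kimelfeld on nonzero Shapley values [11]: every infinite language gives an NP-complete problem. Thapa and Staab [14] describe causes for recursive Datalog through minimal supports. Bienvenu, Figueira and Lafourcade [4] study the combined complexity of membership in a minimal support, for conjunctive and ontology-mediated queries.

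The situation changes when edges may also be traversed backwards, as in *two-way regular path queries* (2RPQs). Undirected reachability is recursive, yet its causes can be found by a flow computation. Small changes in the query can then decide the complexity. Our results show that causality is tractable for "some undirected walk of odd length leads from an $\mathsf A$-vertex to an $\mathsf A$-vertex". It is NP-complete when the second $\mathsf A$ is replaced by another label.

For 2RPQs, Bodirsky, Semanišinová and Lutz [5] proved a dichotomy for *resilience*, the least number of deletions that falsifies the query. Their proof reduces resilience to valued constraint satisfaction. Causality asks instead for an inclusion-minimal deletion that contains a prescribed tuple, which that reduction does not capture.

Our main results concern Boolean, constant-free 2RPQs over binary relations, with exogenous tuples allowed in the input:

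1. We define *tame* queries by four decidable conditions on a finite structure obtained from the query.
2. We prove that causality is NP-complete in data for every query that is not tame.
3. We prove that, for every tame query, causality can be decided, and a contingency set computed, in polynomial time in data.
4. We obtain the same dichotomy for the associated problems of abductive relevance, endogenous delete-propagation, and nonzero Shapley value.

Section 2 gives background, and Section 3 states the classification. Section 4 proves hardness. Sections 5 and 6 develop the structure of tame queries, and Section 7 gives the algorithm. Section 8 discusses the scope of the result.

## 2. Preliminaries

### 2.1 Path queries and causes

All predicates are binary, and we call tuples *facts*. A *letter* is a predicate $R$ or its converse $R^-$. For a regular language $L$ of nonempty words of letters, the query $\mathcal Q_L$ is true in an instance if some walk spells a word of $L$. It is expressible in linear monadic Datalog.

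Let $D=D^x\cup D^n$ be split into exogenous and endogenous facts. A set $S\subseteq D^n$ is a *support* if $D^x\cup S\models\mathcal Q_L$. We write $S+\tau$ and $S-\tau$ for adding and removing a fact.

A fact $\tau\in D^n$ is an *actual cause* if there is a non-support $S\subseteq D^n$ such that $S+\tau$ is a support. Then $D^n\smallsetminus(S+\tau)$ is a *contingency set*. Equivalently, $\tau$ belongs to an inclusion-minimal support. The problem $\mathcal{CDP}(\mathcal Q_L)$ asks whether $\tau$ is an actual cause, given $D^x$, $D^n$ and $\tau$. It is in NP.

### 2.2 The template

We use the standard construction on sets of automaton states (cf. [5, 6, 7]). Fix a nondeterministic automaton for $L$. The structure $B_0$ consists of the sets of states that contain all initial states and no final state. It satisfies $R(a,b)$ if all $R$-successors of states in $a$ are in $b$, and all $R^-$-successors of states in $b$ are in $a$. The *template* $B$ is a core of $B_0$, with a retraction $\mathrm{ret}:B_0\to B$.

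A *solution* of an instance is a homomorphism to $B$. We may also *pin* an element $v$ to a value $b\in B$. Call a pair $(v,q)$ of an element and a state:

- a *source*, if $q$ is initial or $v$ is pinned to a value containing $q$;
- a *sink*, if $q$ is final or $v$ is pinned to a value not containing $q$.

**Lemma 1.** An instance with pins has no solution iff the automaton has a run, along some walk, from a source to a sink. In particular, solvability is decidable in polynomial time, and an instance without pins is unsolvable iff it satisfies $\mathcal Q_L$.

**Proof:** Homomorphisms to $B_0$ that respect the pins correspond to sets of pairs that are closed under transitions and contain all sources but no sink. The retraction fixes the pinned values. ∎

### 2.3 Relations and networks

Equip $B$ with all its idempotent polymorphisms, that is, the operations that preserve its predicates and fix each element. An *algebra* is a quotient of a subalgebra of $B$. A *relation* is a possibly empty subset of a product of algebras that is closed under the operations. We write $\le$ for such subsets.

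Relations include singletons and are closed under joins and projections. Every nonempty relation on $B$ is definable by a conjunctive query with equalities and pins [10]. A relation is *subdirect* if it projects onto each factor.

The predicates of $B_0$ are preserved by union and intersection. This has two consequences.

**(Maj)** The retracted median is a majority operation. Hence a tuple belongs to a relation as soon as each of its projections to at most two coordinates belongs to the corresponding projection of the relation [1].

**(Fix)** The operations $\mathrm{ret}(x_1\cap\dots\cap x_n)$ depend only on the set of their arguments. Applied to all elements of an algebra $M$, they give an element $\bot_M$. Every subdirect relation in $M_1\times\dots\times M_k$ contains $(\bot_{M_1},\dots,\bot_{M_k})$.

A *network* consists of variables ranging over algebras, relations imposed on them, and *edges* $R(x,y)$ between $B$-valued variables. In the causality problem for networks, the edges are endogenous, the relations are exogenous, and the query is unsolvability.

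**Lemma 2.** Causality for networks over a fixed finite set of nonempty relations reduces in polynomial time to $\mathcal{CDP}(\mathcal Q_L)$.

**Proof:** Lift the relations from quotients to $B$, and replace them by exogenous copies of their definitions. Add an exogenous copy of $B$. Identify equated variables, and identify pinned variables with their values. Since $B$ is a core, any solution can be composed with an automorphism so that it fixes the copy of $B$.

Edges that become the same fact were equivalent constraints. An edge that becomes an exogenous fact was redundant, and if this edge is $\tau$ we output a negative instance. ∎

## 3. The Classification

**Definition 1.** An algebra $W$ is a *wire algebra* if some network with one edge and two $W$-valued variables defines equality on these variables with the edge, and $W^2$ without it. Such a network is a *switch*.

Wire algebras are closed under subalgebras and quotients. A binary relation is *rectangular* if it is a union of products $M_i\times M_i'$, with the $M_i$ pairwise disjoint and the $M'_i$ pairwise disjoint. We call these products, and also their factors, its *blocks*. The relation is a *product* if it has at most one block.

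**Definition 2.** The query is *tame* if the following hold for all wire algebras $W,W'$ with at least two elements.

**(C1)** Every $\rho\le W\times W'$ is rectangular.

**(C2)** Every $\rho\le W^2$ that is not a product has equal domain and range.

**(C3)** Let $N\le W^2\times B$ project onto $W^2$, let $R$ be a letter, and let $E\le B$. Then
$$\{(p,q):\exists x\,\exists y\,(N(p,q,x)\wedge R(x,y)\wedge y\in E)\}$$
is not the equality relation on $W$.

**(C4)** Let $N\le B^2$. For $i=1,2$, let $R_i$ be a letter, $E_i\le B$, and $\varphi_i:E_i\to W$ a homomorphism. Suppose that
$$\{(x,\varphi_i(y)):x\in \mathrm{pr}_iN,\ R_i(x,y),\ y\in E_i\}$$
is the graph of a partial function $\psi_i$ onto $W$. Then the pairs $(\psi_1(x_1),\psi_2(x_2))$, for $(x_1,x_2)\in N$ with both values defined, form a subdirect relation in $W^2$.

Intuitively, (C1) excludes one-way dependencies between wires, and (C2) excludes regions that one wire can enter and another cannot. Condition (C3) says that a side branch cannot create a connection. Condition (C4) says that two wires of the same kind cannot disable each other.

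**Theorem 1.** Let $\mathcal Q_L$ be a Boolean, constant-free 2RPQ over binary predicates, and let the endogenous/exogenous partition be part of the input.

(a) If $\mathcal Q_L$ is tame, then $\mathcal{CDP}(\mathcal Q_L)$ is in PTIME, and a contingency set for a cause can be computed in polynomial time.

(b) Otherwise $\mathcal{CDP}(\mathcal Q_L)$ is NP-complete.

(c) Tameness is decidable from an automaton for $L$.

**Example 1.** Let $\bar{\mathsf E}=\mathsf E\cup\mathsf E^-$.

For $\mathsf A\,\bar{\mathsf E}^*\,\mathsf C$, the template is $\{0,1\}$, where $\mathsf E$ is equality, $\mathsf A=B\times\{1\}$ and $\mathsf C=\{0\}\times B$. For $\mathsf A\,\bar{\mathsf E}(\bar{\mathsf E}\bar{\mathsf E})^*\,\mathsf A^-$, it is $\{0,1,*\}$, where $\mathsf E$ exchanges $0$ and $1$ and fixes $*$, and $\mathsf A=B\times\{0\}$. In both cases all relations are conjunctions of pins and bijections of $B$, and (C1)–(C4) follow. Both queries have minimal supports of unbounded size.

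For $\mathsf A\,\bar{\mathsf E}(\bar{\mathsf E}\bar{\mathsf E})^*\,\mathsf C$, the template is $\{0,1\}^2$. Here $\mathsf E$ exchanges the coordinates, $\mathsf A=B\times\{10,11\}$ and $\mathsf C=\{00,10\}\times B$. The algebra $B$ is a wire algebra, and $\{(10,01),(11,11)\}$ violates (C2). So causality is NP-complete. ∎

**Corollary 1.** Under the assumptions of Theorem 1, the same classification holds for deciding:

- whether $\tau$ is a relevant hypothesis when $\mathcal Q_L$ is observed, $D^x$ is the background data, and $D^n$ is the set of hypotheses;
- whether $\tau$ belongs to an inclusion-minimal set of endogenous deletions that falsifies $\mathcal Q_L$;
- whether the Shapley value of $\tau$ is nonzero.

**Proof:** For a monotone query, each property is equivalent to being an actual cause (cf. [2, 11]). ∎

## 4. Causality and Forbidden Pairs

A *maze* is an undirected graph with vertices $s,t$ and $m\ge1$ disjoint pairs of *special* vertices. Special vertices have degree two, are pairwise nonadjacent, and differ from $s$ and $t$. The other vertices are *ordinary*. An $s$–$t$ path is *good* if it omits a vertex of every pair.

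The existence of a good path is NP-complete (cf. [9]). Indeed, represent the clauses of a 3-CNF formula by triples of parallel paths placed in series. Then add one special pair for every two complementary occurrences of literals.

The *necklace* of a maze has new vertices $w_0,\dots,w_m$. Both $w_{i-1}$ and $w_i$ are joined to both vertices of pair $i$.

**Proposition 1.** If $\mathcal Q_L$ is not tame, then $\mathcal{CDP}(\mathcal Q_L)$ is NP-hard.

**Proof:** We use Lemma 2. Unless otherwise stated, edges of the maze and of the necklace become switches, and $\tau$ is the edge of one further switch.

In each construction, a good path and a necklace path through unused special vertices give a solvable network that $\tau$ makes unsolvable. We prove the converse. So let $S$ be a set of edges that is solvable without $\tau$ and unsolvable with it.

*Failure of (C1).* Some $\rho\le W\times W'$ contains $(a,b')$, $(b,b')$ and $(b,a')$, but not $(a,a')$. Build the necklace over $W$ and the maze over $W'$, with separate copies of the special vertices. Impose $\rho$ between corresponding copies. Pin $w_m$ to $a$ and $s$ to $a'$. Add a variable $w$ with $\rho(w,t)$, and let $\tau$ join $w_0$ to $w$.

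Assign $a$ or $a'$ to the variables connected to a pin, and $b$ or $b'$ to all others. This is a solution unless some $\rho$-constraint has both variables connected to pins. So $S$ contains a necklace path and a maze path with no common special vertex.

*Failure of (C2), while (C1) holds.* Let $\rho$ have domain $M$ and range $M'\not\subseteq M$, and at least two blocks. The necklace and the maze now share their special vertices. There are two cases.

Suppose first that $\rho(a)\cap M=\emptyset$ for some $a\in M$. Restrict ordinary vertices to $M$ and the $w_i$ to $M'$. Pin $s$ to $a$, and impose $\rho(t,w_0)$. Let $\tau$ join $w_m$ to a variable restricted to $O$. Here $O=M\cap M'$ if this set is nonempty, and otherwise $O$ is a singleton in $M'\smallsetminus\rho(a)$.

Under $S$, the component of $w_m$ cannot take a value in $O$. So it contains no ordinary vertex. It contains $w_0$, since otherwise it could take any value in $M'$. It therefore contains a necklace path. The component of $t$ is disjoint from it. That component contains $s$, since otherwise the two components could take any pair of values in $\rho$. This gives a good path.

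In the remaining case $M$ meets every block of the range. Let $\theta$ be the congruence of $M'$ formed by these blocks. Choose $a\in M'\smallsetminus M$, and $b\in M\cap M'$ in another block. Work over $M'$, and restrict ordinary vertices to $M\cap M'$. Pin $w_m$ to $a$, impose $\theta(w_0,t)$, and let $\tau$ join $s$ to a variable pinned to $b$.

The component of $w_m$ contains no ordinary vertex. It contains $w_0$, since otherwise every other component could take the value $b$. Similarly, the component of $t$ contains $s$. Again we have a good path.

*Failure of (C3).* Take two copies of $N$, on $(p,q,x)$ and $(p',q',x')$. Attach both to one variable $y\in E$, making $R(x',y)$ exogenous and $R(x,y)$ endogenous. Without the endogenous edge, $p$, $q$ and $q'$ are unconstrained.

With it, they are equal. To see this, pin $p$ and $q$ to representatives of different elements of $W$, in the network with a single copy of $N$. Each pin alone is satisfiable. So Lemma 1 gives a run between the two pins, and this run must visit $y$. Move the part of the run between $y$ and $q$ to the second copy. This shows that $p=q'$ is forced. We have obtained a *triple*: one edge that, when present, equates three otherwise free variables.

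We now use two parallel rails, an idea taken from Bienstock's reduction for induced paths [3]. Replace each special vertex $v$ by $v^1,v^2$, and each maze edge $\{o,v\}$ by the triple $\{o,v^1,v^2\}$. Add variables $u_i,u_i'$ for $0\le i\le m$.

For pair $i$, say $\{v,\bar v\}$, and for each $j\in\{i-1,i\}$, take fresh variables $p,q$ and add the triples
$$\{u_j,v^1,p\},\quad\{u'_j,v^2,q\},\quad\{u_j,\bar v^1,q\},\quad\{u'_j,\bar v^2,p\}.$$
These replace the necklace. Pin $u_m$ and $t$ to different values, identify $u'_m$ with $s$, and let $\tau$ join $u_0$ to $u_0'$.

Under $S$, the components of $u_0$ and $u'_0$ are different, and each reaches a pin. Suppose inductively that they can only continue through $u_{i-1}$ and $u'_{i-1}$. They must choose the same member of pair $i$, say $v$, because otherwise they meet at $p$ or $q$. The maze triples at $v$ are then absent, and the components must continue to $u_i$ and $u'_i$. All four necklace triples at $\bar v$ are absent, since each would merge the components.

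Thus the first component reaches $u_m$. The second reaches $t$ from $s$ using only unchosen special vertices.

*Failure of (C4).* By symmetry, the joint relation in (C4) has domain $M\ne W$. Choose $a\notin M$. Let $O=M$ if $M$ is nonempty, and otherwise let $O$ be a singleton other than $\{a\}$.

Replace each special vertex by a copy of $N(x_1,x_2)$. Replace each of its two necklace edges by a *1-arm*. This is an edge $R_1(x_1,y)$ with a fresh $y\in E_1$, where $\varphi_1(y)$ is equated with the neighbor. Replace its maze edges by *2-arms* in the same way. Identify $t$ with $w_0$, pin $s$ to $a$, and let $\tau$ join $w_m$ to a variable restricted to $O$.

Let $j$ be least such that, for every $i>j$, both 1-arms of some member of pair $i$ are in $S$. Then $w_j=\dots=w_m$. A copy of $N$ with a present 1-arm at one of these variables has no present 2-arm, since otherwise $w_m\in M$.

If $j>0$, these variables could therefore take any common value, which is impossible. So $j=0$, and no copy has present arms of both kinds. The network then imposes only equalities and the pin on the $W$-valued variables. Hence $s$ is connected to $t$, and the connecting path is good. ∎

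## 5. Tame Queries and Binary Constraints

**In Sections 5–7 the query is tame. "Bounded" means bounded by a constant that depends only on the query.**

### 5.1 Types and separation

**Lemma 3.** Let $W$ and $W'$ be wire algebras.

(a) *Saturation.* Let $\theta$ be a congruence of a subalgebra of $W$. A subalgebra of $W$ that meets two $\theta$-classes contains every $\theta$-class that it meets.

(b) If $|W|\ge2$, then $W$ has a greatest proper congruence. Its classes are the *top classes*, the quotient is the *top*, and the isomorphism type of the top is the *type* of $W$.

(c) For each type $U$, at most one subalgebra of $W$ has type $U$. We denote it by $W^U$.

(d) Suppose that $\rho\le W\times W'$, and that its restriction to subalgebras $M\times M'$ is subdirect and not a product. Then $M$ and $M'$ have the same type $U$, and $\rho$ induces an isomorphism of their tops. Moreover, $\rho(M)=M'$ and $\rho^{-1}(M')=M$. We say that $\rho$ *carries* $U$.

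**Proof:** For (a), restrict the first coordinate of $\theta$ to the subalgebra and apply (C2). By (a), any two classes of congruences of $W$ are nested or disjoint. So the join of two proper congruences is proper, which gives (b). For (c), apply (C2) to the preimage of an isomorphism between the tops. In (d), the blocks define an isomorphism between nontrivial quotients, and hence between the tops. The equalities follow from (a). ∎

Compositions and converses of relations carrying $U$ also carry $U$. We will often use the following consequence:

> If a subalgebra of the domain of $\rho$ meets two blocks, then $\rho$ carries its type. In particular, this holds if $\rho$ carries $U$ and the subalgebra lies in $W^U$ and meets two top classes.

When $U$ is fixed and $W^U$ exists, write $\langle x\rangle$ for the subalgebra generated by $W^U$ and $x$. Call $x$ *far* if $W^U$ lies in one top class of $\langle x\rangle$. Lemma 3 gives:

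**(F1)** If $x\notin W^U$, the top class of $x$ in $\langle x\rangle$ is disjoint from $W^U$.

**(F2)** If $x$ is far, every subalgebra that contains $x$ and meets $W^U$ contains $W^U$.

**(F3)** If $\rho$ carries $U$ and $(x,x')\in\rho$, then $\langle x\rangle$ and $\langle x'\rangle$ have the same type, and $\rho$ carries it. Also, $x\in W^U$ iff $x'\in W'^U$, and $x$ is far iff $x'$ is far.

Let $p,q$ be variables of a network that range over wire algebras. Two solutions $g,g'$ are *separated at* $(p,q)$ if no solution takes the values $g(p)$ and $g'(q)$ there. By (C1), this notion is symmetric both in the solutions and in the variables. A *pendant* is a part of the network that is attached by a single edge and contains neither $p$ nor $q$.

**Lemma 4.** Separation at $(p,q)$ and at $(q,o)$ implies separation at $(p,o)$. Separation is preserved when a pendant and its attaching edge are deleted.

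**Proof:** The projections to $(p,q)$ and $(q,o)$ give congruences $\theta,\theta'$ on the values of $q$. Both separate $g(q)$ from $g'(q)$. A solution with values $g(p)$ and $g'(o)$ has a value $x$ at $q$ with $g(q)\,\theta\,x\,\theta'\,g'(q)$. The $\theta$-class of $g(q)$ then meets two $\theta'$-classes. By saturation it contains $g'(q)$, a contradiction.

For the second claim, restrict $p$ and $q$ to the subalgebras generated by their values under $g$ and $g'$. With the pendant, their relation induces an isomorphism between nontrivial quotients. If separation were lost on deleting the pendant, their relation would become full. Passing to these quotients contradicts (C3). ∎

### 5.2 Chains

Put $X=D^x$. We assume that $X$ is solvable, since otherwise there are no causes. Let $X(u)$, $X(u,v)$, and so on, denote projections of its solution set. Elements not occurring in $X$ are unconstrained.

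For an endogenous fact $f=R(u,v)$, view $R\cap(X(u)\times X(v))$ as a bipartite graph without isolated vertices. Let $Z_f$ be its set of components. If nonempty, $Z_f$ is a quotient of either side of this graph, and it is a wire algebra.

Each fact has two *ends*. A *chain over* $S\subseteq D^n$ is a sequence $f_1,\dots,f_n$ of facts of $S$, with repetitions allowed, each traversed in a chosen direction. We regard it as a network:

- Position $i$ has an entry variable $a_i$ and an exit variable $b_i$, restricted by the unary projections of $X$ and joined by the edge of $f_i$.
- The corresponding binary projection of $X$ is imposed on $(b_i,a_{i+1})$.
- A variable $z_i\in Z_{f_i}$ records the component of $(a_i,b_i)$. It can be computed from either of them.

Solutions of $X\cup S$ give solutions of all chains over $S$. Conversely, the endogenous facts along an accepted walk form an unsolvable chain. So $S$ is a support iff some chain over $S$ is unsolvable.

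For two ends $\varepsilon,\varepsilon'$, the *junction* $J(\varepsilon,\varepsilon')$ is the relation on $(z_1,z_2)$ in the chain of length two that leaves through $\varepsilon$ and enters through $\varepsilon'$. In particular, $J(\varepsilon,\varepsilon)$ is equality.

**Lemma 5.** Consider a chain of length $n$, possibly with some $z_i$ pinned. Let $p$ and $q$ range over wire algebras, and be attached by relations to $a_1$ and $b_n$. If $g,g'$ are separated at $(p,q)$, then $g(z_i)\ne g'(z_i)$ for $1<i<n$.

If there are no pins and $(p,q)=(z_1,z_n)$, then $g$ and $g'$ lie in different blocks of every junction of the chain.

**Proof:** Suppose $g(z_i)=g'(z_i)$. The bipartite graph of $f_i$ then has a path from $g(a_i)$ to $g'(b_i)$. Form a zigzag of copies of edge $i$ in the shape of this path, retaining the unary constraints at position $i$. Attach a copy of the left part of the chain to every entry variable, and a copy of the right part to every exit variable.

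Both $g$ and $g'$ extend to this network by copying values. By transitivity, they are separated at the first copy of $p$ and the last copy of $q$.

In all intermediate copies, delete the pendants attached by edges $i-1$ and $i+1$. Pins on $z_{i\pm1}$ are placed inside these pendants. Separation persists by Lemma 4. What remains of the intermediate copies imposes only the unary projections of $X$ on the zigzag. So the chosen path gives a solution with values $g(p)$ and $g'(q)$, a contradiction.

For the second claim, suppose that a solution $h$ has $h(z_1)=g(z_1)$ and $h(z_i)=g'(z_i)$ for some $1<i<n$. Then $h,g'$ contradict the first claim. So $g,g'$ are separated at every $(z_1,z_i)$, and therefore at every $(z_i,z_{i+1})$. Deleting the pendants on both sides leaves the junction. ∎

Fix a sufficiently large constant $c\ge2$, and call a chain *short* if its length is at most $c$. For $f\in S$, the *mark* $M_f(S)\le Z_f$ consists of the values that every occurrence of $f$, in every short chain over $S$, can take.

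Let $\mathcal C(S)$ be the network with one variable $z_f\in M_f(S)$ for each $f\in S$, and with all junctions as constraints. Each mark is contained in the domains of the junctions at its fact. Each mark also has a bounded set of *witnesses* in $S$: any set $S'$ containing them satisfies $M_f(S')\subseteq M_f(S)$.

**Proposition 2.** The values of any solution of $\mathcal C(S)$ can be realized on every chain over $S$. Consequently, $S$ is a support iff $\mathcal C(S)$ is unsolvable.

**Proof:** Let $\alpha_1,\dots,\alpha_n$ be the prescribed values on a chain.

Suppose first that the chain is short. Each single value is realizable. By (Maj), it suffices to realize each pair $\alpha_i,\alpha_j$. Take $g,g'$ with $g(z_i)=\alpha_i$ and $g'(z_j)=\alpha_j$. If the pair is not realizable, Lemmas 4 and 5 put $g,g'$ in different blocks of every junction between $i$ and $j$.

Let $W_l$ be generated by $g(z_l)$ and $g'(z_l)$. By Lemma 3(d) and induction on $l$, the value $\alpha_l$ lies in the top class of $g(z_l)$ in $W_l$. For $l=j$ this is impossible, because the two generators are in different top classes.

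For longer chains we use induction. Pin every $z_i$ to $\alpha_i$. Let $g$ solve the chain without its last position, and let $g'$ solve it without its first. For inner positions $i<j$, let $e_{ij}$ be the relation on $(a_i,a_j)$ defined by the segment between them.

For $c$ large enough, Ramsey's theorem gives four inner positions for which all $e_{ij}$ equal one relation $e$, all $g(a_i)$ equal one value $a$, and all $g'(a_i)$ equal one value $a'$. If $(a,a')\in e$, we splice $g$ and $g'$ and are done. Suppose not.

We have $e\circ e=e$. So $e$ is a preorder $\preceq$ on the subalgebra $E=\{x:(x,x)\in e\}$, which contains $a$ and $a'$. The three segments together define $u\preceq v$ on $E$. They define $E^2$ when an edge of the middle segment is removed.

The preorder is symmetric. Otherwise, restrict it to the interval between two strictly comparable elements, and add variables $x,y$ with $x,y\preceq u$ and $v\preceq x,y$. This is a switch on the associated quotient poset, whose order violates (C1).

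So $E/e$ is a wire algebra. The solutions $g,g'$ are separated at the classes of $u$ and $v$, but they agree on every $z_i$ of the middle segment. This contradicts Lemma 5. ∎

### 5.3 The graph of a type

**Lemma 6.** Let $V$ be a type. In a chain, possibly with some $z_i$ pinned, distinguish some positions. Suppose that each distinguished $z_i$ takes all values of $Z_{f_i}^V$ in the maximal subchain that contains no other distinguished position. Then it takes all these values in the whole chain, even when every distinguished variable is restricted to its subalgebra of type $V$.

**Proof:** Use induction on the number of distinguished positions. Let $i<j$ be consecutive distinguished positions. The claim holds for the prefix ending at $j-1$ and for the suffix starting at $i+1$.

Apply (C4), with $N$ the relation on $(b_i,a_j)$ defined by the part between them. Let $E_1$ and $E_2$ be the values of $a_i$ and $b_j$ in the restricted prefix and suffix. The maps $\varphi_1,\varphi_2$ return the top classes of $z_i,z_j$.

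It follows that both variables meet every top class in the whole restricted chain. By saturation they take all values. ∎

Fix a type $U$, and consider the facts for which $Z_f^U$ exists. By Lemma 6, a junction between two of them is subdirect on $Z^U_f\times Z^U_{f'}$. So it either carries $U$ or contains this product. In the first case the two ends are *adjacent*.

**Lemma 7.** Adjacency is an equivalence relation, and the induced isomorphisms of tops compose consistently within each class.

**Proof:** Given three ends, attach their three edges to the ternary projection of $X$. Restrict their $z$-variables to type $U$. Apply (C4) with one of the edges included in $N$. Its hypothesis is the case of two ends. So the relation on the three $z$-variables is subdirect.

Suppose the second end is adjacent to the other two. Two solutions in different top classes are separated at the first and third ends, by Lemma 4. They remain so after the second edge is deleted. Hence those ends are adjacent. The joint solutions show that the isomorphisms compose. ∎

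The *$U$-graph* is the undirected multigraph whose nodes are the adjacency classes and whose edges are these facts. It can be computed in polynomial time. Every walk in it induces an isomorphism of tops.

Identify the top at each node with a fixed algebra of type $U$, also denoted by $U$. Every oriented edge then has a label in $\mathrm{Aut}(U)$. A cycle is *balanced* if its labels compose to the identity.

## 6. The Structure of Minimal Supports

Fix a minimal support $S$ containing $\tau$, and assume that $|S|$ exceeds a sufficiently large constant. Write $M_f=M_f(S)$ and $M_f^-=M_f(S-\tau)$. A mark *supports* a type $V$ if it contains $Z_f^V$.

### 6.1 Critical trees

A *tree over* $S$ is a tree-shaped network whose variables are labelled by facts of $S$ and whose constraints are junctions. A variable labelled $f$ is restricted to a mark that contains $M_f$ and is contained in the domains of its incident junctions. The tree is *critical* if it is unsolvable and all its proper subtrees are solvable.

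An unsolvable binary network has an unsolvable finite subtree in its universal cover. Otherwise, the values that extend to solutions of the cover form subalgebras on which all constraints are subdirect, and (Fix) gives a solution. This is the usual arc-consistency argument [8].

A critical tree over $S$ has at least three variables. Otherwise its labels and the witnesses of their marks would form a bounded support. Choose two of its leaves, $\ell$ and $\ell'$, as its *poles*.

**Lemma 8.** For a critical tree there is a type $U$ such that:

(a) every junction of the tree carries $U$, and all marks other than those of the poles support $U$;

(b) the mark of each pole meets its subalgebra of type $U$, but does not contain it;

(c) when the tops are identified along the path between the poles, the top classes meeting their marks form two disjoint sets, whose union generates $U$.

**Proof:** Let $g$ solve the tree without $\ell$, and let $g'$ solve it without $\ell'$. They cannot be spliced. So, at every inner variable of the path between the poles, their values lie in different blocks of both incident path junctions. They generate subalgebras of a common type $U$, carried along the whole path. This gives (b).

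Proceed along a side branch, and suppose that a first junction fails to carry $U$. At its variable $v$ nearer to the path, the values $g(v)$ and $g'(v)$ lie in one block. Let $h$ solve the tree without the part beyond this junction. The value $h(v)$ lies in another block, since otherwise $g$ would complete $h$. Hence $h(v)$ is far. By (F3), so is $h(\ell)$, which contradicts (F2) and (b). This proves (a).

For (c), the classes of $g$ and $g'$ are different and generate $U$. If both sets in (c) are singletons, they consist of these two classes. If one set has two elements, the corresponding mark contains each class that it meets. A common class would then give a solution on the path, and (a) would extend it to the tree. ∎

The *keys* of the tree are its poles and, for each type, one non-pole variable whose mark does not support that type, if there is one. Their number is bounded.

**Lemma 9.** (a) Consider any connected network of binary relations that carry $U$, with a variable for each key. Different keys with the same label may share a variable. If a solution $h$ satisfies the marks of the keys, then all its values lie in the subalgebras of type $U$.

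(b) There is a constant $r$ such that the labels of every critical tree include all but $r$ facts of $S$.

**Proof:** Suppose (a) fails. By (F3), all the algebras $\langle h(v)\rangle$ have one type $T\ne U$. The marks of the non-pole keys support $T$. By the choice of keys, all non-pole marks do. Starting at $\ell$, we see that every junction of the tree carries $T$.

Let $E$ be the intersection of $\langle h(\ell)\rangle$ with the mark of $\ell$. By (F1), it meets two top classes. Hence its type is carried both by the path to $\ell'$ in the tree and by a path to $\ell'$ in the given network. By Lemma 3(c), the two images of $E$ coincide.

So the tree path has a solution that starts in $E$ and ends at $h(\ell')$. It extends to the side branches within the subalgebras of type $T$. This contradicts unsolvability.

For (b), let $S'$ consist of the labels and the witnesses of $M_f$ for the labels $f$ of keys. A solution of $\mathcal C(S')$ would lift to the tree and satisfy the marks of the keys. By (a), it would satisfy all marks. So $S'$ is a support, and $S'=S$. ∎

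In particular, $\mathcal C(S)$ becomes solvable when any $r+1$ variables are deleted, even if the other marks are unchanged.

### 6.2 A common family of types

Fix a critical tree $\mathfrak t$ of $\mathcal C(S)$, with marks $M_f$, and let $U$ be its type. Its labels form a connected subgraph $H$ of the $U$-graph.

Let $\mathcal T$ be the set of types supported by $M^-_f$ for all but $2r+4$ facts of $S$, counting $\tau$ as an exception. Then $U\in\mathcal T$. An endogenous fact $f$ is *regular* if $Z_f^V$ exists for every $V\in\mathcal T$. For such a fact, let $P_f$ be generated by these subalgebras.

Starting from $P_f$, repeatedly pass to the top class that contains $Z_f^U$, as long as there is one. Call the result $A_f$. Then:

- every congruence of $A_f$ that collapses $Z_f^U$ is total;
- each $x\in P_f\smallsetminus A_f$ is far, and together with any element of $A_f$ it generates a subalgebra containing $A_f$.

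**Lemma 10.** A junction between regular facts $f,f'$ is subdirect on $P_f\times P_{f'}$. If its ends are adjacent, it is subdirect on $A_f\times A_{f'}$ and maps these subalgebras onto each other. Otherwise it contains $A_f\times A_{f'}$.

**Proof:** The first claim follows from Lemma 6, applied to each type in $\mathcal T$. For adjacent ends, the isomorphisms of tops match the two descents step by step. For nonadjacent ends, the junction contains $Z_f^U\times Z_{f'}^U$. So its block congruences are total on $A_f$ and $A_{f'}$. ∎

The next lemma will allow us to search for all long parts of a support in one graph.

**Lemma 11.** Let $\mathcal C'$ be either $\mathcal C(S-\tau)$, or $\mathcal C(S)$ with $r+1$ variables deleted. Suppose that the remaining part of $H$ has at most two components. Then $\mathcal C'$ has a solution whose value lies in $P_f$ at every remaining regular fact $f\in H$.

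**Proof:** We know that $\mathcal C'$ is solvable. We first treat a single component $H'$.

Attach to a variable of $H'$, by equality, a path of fresh variables that follows adjacent ends and visits every fact of $H'$. Give this *tour* the marks of $\mathcal C'$. The network remains solvable.

At the other end of the tour, attach $\mathfrak t$ by equality at a variable with the same label. Add the variables of $\mathfrak t$ one at a time, keeping the added part connected. Let $v$ be the first variable that makes the network unsolvable, and let $h$ be a solution just before that step.

By (F3), the algebras $\langle h(\cdot)\rangle$ have one type $T$ on $H'$, on the tour, and on the added part. Take a critical tree $\mathfrak t^*$ in the universal cover of the unsolvable network. It contains a copy of $v$, and all such copies are leaves.

Suppose that $\mathfrak t^*$ contains no copy of a variable of $\mathcal C'$. By Lemma 9(b), the labels of the tour, of the added part and of $v$ include all but $r$ facts. The marks on the tour and the added part support $T$, except possibly at the labels of the poles. So $T\in\mathcal T$, and $h$ is as required on $H'$.

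Otherwise $\mathfrak t^*$ contains a copy of every tour variable. Let $U^*$ be its type. The solution $h$ lifts to $\mathfrak t^*$ without the copies of $v$. By (F3), its values together with the subalgebras of type $U^*$ generate algebras of one type $T^*$. Lemmas 8 and 9(b) show that $T^*$ is supported with at most $r+4$ exceptions, so $T^*\in\mathcal T$.

Thus the values of $h$ at regular tour variables lie in the $P_f$. So $Z_f^T\subseteq P_f$ for regular $f\in H'$, and again $h$ is as required on $H'$.

Now let there be two components $H_1,H_2$. Choose $f_i\in H_i$, and let $E_i$ be its set of values in solutions of $\mathcal C'$. Whether a solution $h$ is as required on $H_i$ depends only on $\langle h(f_i)\rangle$. So we are done if the solutions define a product on $(f_1,f_2)$.

Let $W_i$ be generated by $E_i$ and $Z_{f_i}^U$. If $E_i$ lies in one top class of $W_i$, saturation gives $\langle x\rangle=W_i$ for all $x\in E_i$. Then every solution is as required on $H_i$, and we are again done.

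In the remaining case, each $E_i$ meets two top classes of $W_i$. Its type is therefore carried and supported throughout $H_i$. The relation on $(f_1,f_2)$ is not a product, so $E_1$ and $E_2$ have the same type. This type is supported with at most $2r+2$ exceptions. It belongs to $\mathcal T$, and every solution is as required. ∎

### 6.3 Threads

Let $K_0$ consist of the labels of the keys of $\mathfrak t$ and the facts whose mark $M_f$ does not support $U$. Let $K$ initially consist of:

- $\tau$, $K_0$, and the witnesses of the marks $M_k$ for $k\in K_0$;
- the facts of $S$ outside $H$;
- the facts whose mark $M_f^-$ fails to support a type in $\mathcal T$.

This set is bounded.

Suppose that deleting an edge of $H$ outside $K$ leaves the other edges connected, and preserves the isomorphisms induced by walks between the poles. By Lemmas 8(c) and 9(a), the remaining facts would still form a support. So there is no such edge.

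Take a spanning tree of $H$, and choose the identifications of tops so that its labels are trivial. One non-tree edge per label preserves all the induced isomorphisms. Hence $H$ has boundedly many independent cycles. Also, all its pendant edges belong to $K$.

It follows that $S\smallsetminus K$ splits into boundedly many paths, whose inner nodes meet exactly two ends of facts of $S$. Put the first and last fact of each path into $K$, and call them its *terminals*. The rest of the path, if nonempty, is a *thread*. The nodes where it meets its terminals are its *ports*.

For a regular fact $f\notin K$, an *$f$-chain* is a short chain consisting of one occurrence of $f$ and facts of $K-\tau$. A value $z\in Z_k$, for $k\in K-\tau$, *tolerates* $f$ if every occurrence of $k$ in every $f$-chain can take the value $z$ while $f$ takes a value in $A_f$. Put
$$\Delta_k=\{z\in M_k(K-\tau): z\text{ tolerates every thread fact}\}.$$

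Choose a bounded set of thread facts, the *probes*, such that any value that tolerates all probes tolerates all thread facts. In each thread choose a *window* of $r+1$ consecutive facts without probes.

If a thread is too short for this, add it to $K$ and repeat these definitions. This happens boundedly often, so $K$ remains bounded. Since $S$ is large, some threads remain. Number them $1,\dots,m$.

**Definition 3.** A regular fact $f\in D^n\smallsetminus K$ is *admissible* if:

(i) it takes every value of $P_f$ in every $f$-chain;

(ii) every value in every $\Delta_k$ tolerates it;

(iii) in the $U$-graph, it meets facts of $K$ only at ports.

All thread facts are admissible. Given $U$, $\mathcal T$, $K$, the $\Delta_k$ and the ports, admissibility is decidable in polynomial time.

**Lemma 12.** Let $F$ be a set of admissible facts. Suppose that an assignment has values in $\Delta_k$ on $K-\tau$ and in $A_f$ on $F$. Suppose also that it satisfies the junctions within $K-\tau$ and all junctions between adjacent ends. Then $(K-\tau)\cup F$ is not a support.

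**Proof:** We show that the assignment solves $\mathcal C((K-\tau)\cup F)$.

Junctions between nonadjacent ends in $F$ hold by Lemma 10. Consider nonadjacent ends of $f\in F$ and $k\in K-\tau$. By (i), $A_f$ is in the domain of their junction. The subalgebra $Z_f^U$ lies in one block, and therefore so does $A_f$. The junction then holds by (ii).

For the marks, take a short chain and distinguish the occurrences of facts of $F$. By (i) and Lemma 6, applied to every type in $\mathcal T$, each of them takes all values of its $P_f$.

Now fix an occurrence of $k\in K-\tau$ and a value $z\in\Delta_k$. If no position is distinguished, $z$ is realizable by the definition of $\Delta_k$. Otherwise consider the nearest distinguished occurrence $f$ on each side, where there is one. In its maximal $f$-subchain, take the relation between $z_k$ and $z_f\in A_f$. Its domain contains $z$.

If this relation is not a product on some side, the values of $z_k$ in the whole chain meet all its blocks. By saturation they include $z$. If it is a product on each side, pin $z_k$ to $z$. Lemma 6, with type $U$, gives a solution of the pinned chain. ∎

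## 7. Computing Causes for Tame Queries

Let $e_j,e'_j$ be the terminals of thread $j$. A *routing* is a tuple $\sigma=(\sigma_1,\dots,\sigma_m)$, where $\sigma_j\le A_{e_j}\times A_{e'_j}$ is subdirect and carries $U$.

The network $\mathcal M(\sigma)$ has the facts of $K$ as variables. Its constraints are their junctions, the marks $M_k$ on $K_0$, the restrictions $\Delta_k$ on $K-\tau$, and the relations $\sigma_j$.

We look for a set $F$ of admissible facts that is *successful*: $K\cup F$ is a support, and $(K-\tau)\cup F$ is not. There are two cases.

### 7.1 Causes from disjoint paths

We use the theorem of Robertson and Seymour [13]. For every fixed $k$, one can find node-disjoint paths joining $k$ given pairs of nodes of an undirected graph, or decide that they do not exist, in polynomial time.

**Proposition 3.** Suppose that $\mathcal M(\sigma)$ is unsolvable for every routing. Replace the threads by node-disjoint paths of admissible facts, each joining the same ports and containing the same probes. Then their union $F$ is successful.

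**Proof:** By Lemma 10, the new paths define a routing $\sigma^*$. A solution of $\mathcal C(K\cup F)$ would satisfy the marks $M_k$ on $K_0$. By Lemma 9(a), its values on the paths and their terminals would lie in the subalgebras of type $U$. By Proposition 2, its values on $K-\tau$ would tolerate the probes. So it would solve $\mathcal M(\sigma^*)$. Hence $K\cup F$ is a support.

It remains to find an assignment for Lemma 12. We change the relations between terminals one at a time.

Let $S^\circ$ be $S$ without its windows. Consider assignments that satisfy all junctions on their domain, and have values in $P_f$ at regular facts of $H$. For a current tuple $\sigma$ of relations between terminals:

- a *0-solution* is such an assignment on $S^\circ-\tau$ that satisfies the marks $M^-_f$ and all $\sigma_i$;
- a *$j$-solution*, for $j\ge1$, is such an assignment on $S^\circ$ that satisfies the marks $M_f$ and all $\sigma_i$ with $i\ne j$.

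Initially, let $\sigma_j$ be the composition of the junctions along thread $j$, restricted to the $P_f$. All $m+1$ kinds of solutions exist by Lemma 11.

*Exchange claim.* Write $A=A_{e_j}$ and $A'=A_{e'_j}$. Suppose that a $j$-solution $\beta$ has terminal values $(b,b')\in A\times A'$, in top classes that $\sigma_j$ does not match. Then $\sigma_j$ can be replaced by any subdirect $\sigma'\le A\times A'$ carrying $U$, and all kinds of solutions still exist.

To prove this, let $h$ be an $i$-solution with $i\ne j$, and let $(x,x')\in\sigma_j$ be its terminal values. Let $N$ be generated by $(x,x')$ and $(b,b')$, with projections $E,E'$. It suffices to show that $N$ meets $\sigma'$. The corresponding operation, applied to $h$ and $\beta$, then gives the new $i$-solution.

If $x\notin A$, then $x'\notin A'$, and so $E\supseteq A$ and $E'\supseteq A'$. Either $N$ carries the common type of $A$ and $A'$, or it contains $A\times A'$. In both cases it shares $(\bot_A,\bot_{A'})$ with $\sigma'$.

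If $x\in A$, then $x'\in A'$. By symmetry we may assume that $E$ meets two top classes of $A$. Lemma 3 gives $\sigma'(E)=\sigma_j(E)\ni x'$. If $N$ is a product, it therefore meets $\sigma'$. Otherwise $E'$ has the type of $E$, so $E'=\sigma'(E)$, and both relations contain $(\bot_E,\bot_{E'})$. This proves the claim.

*First pass.* For $j=1,\dots,m$, replace $\sigma_j$ by its restriction to $A\times A'$. We check that every $j$-solution $\beta$ satisfies the hypothesis of the claim.

Let $\mathcal N$ be the connected network on $H\cap K$ with the marks $M_f$, the junctions between adjacent ends, and the current $\sigma_i$. It is unsolvable by Lemmas 8(c) and 9(a). It remains so if $\sigma_j$ is replaced by any relation that carries $U$ and induces the same isomorphism.

Suppose $b'\notin A'$. Then $b'$ is far. By (F2) and (F3), the component of $e'_j$ in $\mathcal N$ without $\sigma_j$ contains no pole. So $e_j$ lies in the other component, with the poles, and $b\in A$.

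On the component of $e'_j$, both $\beta$ and the assignment $f\mapsto\bot_{Z_f^U}$ are solutions. They generate solutions with every value of $A'$ at $e'_j$. Choosing a $\sigma_j$-partner of $b$ solves $\mathcal N$, a contradiction.

Thus $b'\in A'$, and symmetrically $b\in A$. If their top classes were matched, replacing $\sigma_j$ by the preimage of that matching would make $\beta$ a solution of $\mathcal N$. So the hypothesis holds.

*Second pass.* All our solutions now have values in the $A_f$ at terminals, and hence at probes. By Proposition 2, their values on $K-\tau$ lie in the $\Delta_k$. Further exchanges preserve this.

For $j=1,\dots,m$, replace $\sigma_j$ by $\sigma^*_j$. The hypothesis of the claim holds again. Indeed, a $j$-solution with matched top classes would solve $\mathcal M$ for the routing in which $\sigma_j$ is replaced by the preimage of that matching.

The final 0-solution extends along the new paths within the $A_f$. Lemma 12 completes the proof. ∎

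The threads themselves show that such paths exist. Given the order and directions of the probes, finding them is a disjoint-paths problem with boundedly many pairs.

### 7.2 Causes from unbalanced cycles

**Proposition 4.** Suppose that $\mathcal M(\sigma)$ has a solution $\gamma$ for some routing. Then, given bounded additional information about $K$, a successful set can be found in polynomial time.

**Proof:** Let $G$ be the component containing $H$ in the $U$-graph of $S$. Call the components of $G\cap K$ *clusters*. By Lemma 9(a), $\gamma_k\in Z_k^U$ for $k\in G\cap K$. Write $[\gamma_k]$ for its top class.

*Step 1: the group action.* The path between the poles in $\mathfrak t$ induces an isomorphism that does not match their marks. A path through the routing induces one that does. By Lemma 3(c), all isomorphisms have the same image on a nontrivial subalgebra. So both sets in Lemma 8(c) are singletons.

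Their two elements generate $U$ and lie in one orbit $\Omega$ of $\mathrm{Aut}(U)$. By connectivity, every $[\gamma_k]$ lies in $\Omega$.

A nontrivial subalgebra of $U$ that meets $\Omega$ is invariant under automorphisms, and so equals $U$. Every automorphism fixes $\bot_U$, which lies outside $\Omega$. Hence an automorphism that fixes an element of $\Omega$ is the identity.

Say that $k\in G$ is *pinned* by the mark $M_k$, or by $M_k^-$, if that mark does not support $U$. Then $k\in K_0$. The mark contains $\gamma_k$, and by the preceding paragraph and saturation it meets $Z_k^U$ only inside $[\gamma_k]$. We need one further observation.

> **(∗)** Suppose that such a mark contains $x\notin Z_k^U$. Then every relation on $Z_k$ that carries both $U$ and the type of $\langle x\rangle$ fixes $[\gamma_k]$.

Indeed, by (F1) and Lemma 3, the relation preserves the intersection of the mark with $\langle x\rangle$. It also preserves $Z_k^U$. So it preserves their intersection.

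*Step 2: a labelled graph.* Add a root with a fixed value in $\Omega$. For each pinned fact $k$, add a *pin edge* from the root to one of its nodes, labelled so as to force $[\gamma_k]$.

Call an edge set *valid* if the other nodes can be assigned values in $U$ that respect the labels. Components without the root can take the value $\bot_U$. So, by Step 1, an edge set is valid iff all cycles in the component of the root are balanced. As usual for group-labelled graphs [15], a minimal invalid set is an unbalanced cycle joined to the root by a possibly empty path.

The edges of $G\cap K$ and all pin edges are satisfied by $\gamma$, so all cycles among them are balanced. The graph $G$ with the $M$-pins is invalid, by Lemma 8(c). We claim that the following are valid:

- $G-\tau$ with the $M^-$-pins;
- $G$ without any one thread, with the $M$-pins.

Otherwise, some walk between pinned facts $k,k'$ fails to map $[\gamma_k]$ to $[\gamma_{k'}]$. We may assume that it traverses threads completely. Let $\beta$ be the solution from Lemma 11, for the deletion of $\tau$ or of the corresponding window. It satisfies the marks of $k$ and $k'$, so $\beta_k\notin Z_k^U$.

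By (F2) and (F3), no value of $\beta$ along the walk is far. Its values at terminals on the walk therefore lie in the $A_f$. Thus the type of $\langle\beta_k\rangle$ is carried both by the walk and by the walk with its threads replaced by the $\sigma_j$. The latter maps $[\gamma_k]$ to $[\gamma_{k'}]$. Composing one with the converse of the other contradicts (∗), which proves the claim.

Contract the clusters and the pin edges. By the claim, the threads form a minimal invalid set, in which the root has degree at most two. Every cluster meets a thread. So at most two clusters contain pinned facts.

*Step 3: the search.* Start with $(G\cap K)-\tau$ and the $M^-$-pins. Add $\tau$, if it belongs to $G$, and then add the remaining $M$-pins one at a time. Let $\eta$ be the first added edge that makes the union with the threads invalid. Let $Y$ be the set built before it.

The additional information consists of $G\cap K$, the pin edges, $Y$ and $\eta$. Contract $Y$, after choosing the identifications so that its labels are trivial. We look for admissible edges $F$ such that $F+\eta$ is a minimal invalid set in the contracted graph. Some subset of the threads has this property.

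Such a set is found from the block decomposition of the component of the root, counting loops as blocks. An unbalanced cycle in a block is found by checking the fundamental cycles of a spanning tree.

- Suppose that the block of $\eta$ contains an unbalanced cycle. If $\eta$ is not on it, join the ends of $\eta$ to it by two disjoint paths. One of the two resulting cycles through $\eta$ is unbalanced. Join the unbalanced cycle through $\eta$ to the root by a shortest path.
- Otherwise, try each block that contains an unbalanced cycle. Look for a path through $\eta$ from the root to the node of that block nearest to the root. This is a flow problem of value two. Extend the path inside the block to the cycle.

If two clusters with pinned facts are now connected in $(G\cap K)\cup F$, enlarge $F$ until all clusters are connected. At each step, add a shortest admissible path from the current component to another cluster. The clusters being attached have no pins. In all cases, the component of the root in $F$, with $Y$ contracted, is a tree.

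*Step 4: $K\cup F$ is a support.* Suppose that $h$ solves $\mathcal C(K\cup F)$. It satisfies the marks $M_k$ on $K_0$. Some walk in $(G\cap K)\cup F$, between pinned facts $k,k'$, fails to map $[\gamma_k]$ to $[\gamma_{k'}]$. Hence $h_k\notin Z_k^U$.

If $k$ and $k'$ are in the same cluster, close the walk inside that cluster. The resulting relation contradicts (∗). If they are in different clusters, all clusters have been connected, and Lemma 9(a) gives the contradiction.

*Step 5: $(K-\tau)\cup F$ is not a support.* Call a fact of $Y$ *anchored* if it is connected to the root in $Y$. Use the values of $\gamma$ on anchored facts and on $K\smallsetminus G$. Split $F$ and the other facts of $Y$ into connected pieces. On a piece that meets no anchored fact, use the values $\bot_{Z_f^U}$.

Any other piece meets the anchored facts at exactly one port, and all its cycles are balanced. Consider it together with the terminal at that port. Each top class at the terminal determines a top class at every fact of the piece. By (Fix), these classes contain a solution of the junctions between adjacent ends. By saturation, the terminal can take any value in its subalgebra of type $U$. We choose the value given by $\gamma$.

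We check the remaining hypotheses of Lemma 12. Let $k\in(G\cap K)-\tau$ be unanchored. Then $M_k^-$ supports $U$. Lemma 6, applied to an occurrence of $k$ and a thread fact, shows that $Z_k^U\subseteq\Delta_k$.

Junctions between nonadjacent ends in $G$ are full on the subalgebras of type $U$. For a junction between $k$ and a fact of $K-\tau$ outside $G$, the subalgebra $Z_k^U$ lies in one block, which contains $\gamma_k$. So this junction holds as well, and Lemma 12 applies. ∎

### 7.3 Complexity of causality

**Proof of Theorem 1:** For (a), first test all candidate supports of bounded size. Then enumerate the bounded data used above: $U$, $\mathcal T$, $K$, the $\Delta_k$, the paired ports, the ordered and directed probes, and the additional information of Proposition 4. There are polynomially many choices.

For each choice, compute the admissible facts and run the searches of Sections 7.1 and 7.2. Test every resulting set $F$ for success by evaluating the query. A successful set gives the contingency set $D^n\smallsetminus(K\cup F)$.

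These tests make the algorithm sound. Conversely, if $\tau$ is a cause, it belongs to a minimal support. Either this support is bounded, or Proposition 3 or 4 applies to the data obtained from it.

Part (b) is Proposition 1, together with membership in NP.

For (c), the template is computable. The exogenous part of a switch can be projected to four variables, so Definitions 1 and 2 involve only relations of arity at most four. Whether a set of $k$ tuples over $B$ is a relation can be tested on the finitely many $k$-ary idempotent polymorphisms. The same test identifies subalgebras, congruences and homomorphisms. So (C1)–(C4) can be checked exhaustively. ∎

## 8. Discussion and Conclusions

For Boolean, constant-free 2RPQs with exogenous tuples, recursion alone does not make causality hard. Hardness comes from four finite configurations in the template. In their absence, every large minimal support consists of a bounded part and boundedly many undirected paths. A support in which a given tuple is essential can then be found by graph algorithms. The exponent of our algorithm depends on the query, and we have not tried to make it small.

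The assumptions of Theorem 1 are used in specific places. The hardness reductions need exogenous tuples, both to name the elements of the template and to define relations. Tame queries remain tractable when all tuples are endogenous, but we do not claim the converse in that setting. The reductions also copy gadgets freely, which is not possible for constants occurring in a query. Queries with given endpoints, as in [11], are therefore a separate problem. Finally, the reduction for (C3) uses the fact that a walk traverses every tuple that it reads. This fails for endogenous unary tests and for general tree-shaped Datalog rules.

Responsibility is positive exactly for actual causes, so computing it is NP-hard for every query in our class that is not tame. The contingency sets produced here need not have minimum cardinality, and we do not classify responsibility for tame queries.
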